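# THE DECISION REGIONS OF THE GOLD-MINING EQUATION

Claude

*Autonomous unpublished manuscript*

1\. **Introduction.** Our object is to determine how complicated the optimal policy can be in one of the oldest functional equations of dynamic programming. In [1], Bellman proved existence and uniqueness for his equations of type two, illustrated them by the two-choice gold-mining equation, and urged that solutions be described in policy space. With a third choice adjoined, the equation is

$$(1)\qquad f(x,y)=\operatorname{Max}\begin{bmatrix}A:& p_1[r_1x+f((1-r_1)x,y)]\\ B:& p_2[r_2y+f(x,(1-r_2)y)]\\ C:& p_3[r_3x+r_4y+f((1-r_3)x,(1-r_4)y)]\end{bmatrix},$$

where the seven parameters lie in $(0,1)$. Two mines hold amounts $x$ and $y$ of gold, and a machine may work the first, the second, or both. With probability $p_i$ it extracts the stated fractions, and otherwise it is destroyed.

With $A$ and $B$ alone, a single ray separates the states at which the two choices are optimal [2; 3]. One would expect $C$ to add at most a third sector, but Karlin and Shapiro [8] showed by example that this is false. In discussing their example, Bellman [2, Chapter II] left open whether the number of decision regions is always finite, and whether it is bounded when finite. Bellman and Lehman [3] treated a continuous version. We know of no answer for (1) itself.

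We shall show that the answer to both questions is no, and that finiteness nevertheless holds for almost all parameters, in every dimension. Specifically:

(a) Whenever $\log(1-r_1)/\log(1-r_2)$ is irrational, $C$ can be chosen so that (1) has infinitely many decision regions.

(b) In the seven-dimensional cube, the parameters giving infinitely many regions form a set of Hausdorff dimension exactly five. Arbitrarily large finite numbers of regions occur for rational parameters.

(c) Take any number of mines and any number of operations, each operation removing fixed fractions from a prescribed set of mines. Outside a closed set of parameters of measure zero, the decision regions are finite in number and have Lipschitz boundaries.

Statement (c) is not covered by the index theorem [5], which requires independent projects. Nor does it follow from conditions that make $f$ piecewise linear, such as Sondik's finite transience [12] or the criteria for a self-affine set to have a polyhedral convex hull [9]. Even with two choices, the corners of $f$ are dense for almost all parameters.

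After fixing notation, we show that one very small set of plans contains an optimal plan for every state and every value of the parameters. This lets us exclude accidental relations among uncountably many plans at once, and (c) follows. We then obtain sharper bounds for two mines, and construct the examples in (a) and (b).

2\. **Plans and their returns.** Let there be $k$ operations and $d$ mines. Fix a set $E$ of pairs $(i,j)$, and say that operation $i$ *works* mine $j$ if $(i,j)\in E$. We assume throughout that every operation works some mine and every mine is worked by some operation.

The parameters are $p_i\in(0,1)$, and $r_{ij}\in(0,1)$ for $(i,j)\in E$. We put $r_{ij}=0$ for the other pairs. Thus $\theta=(p,r)$ ranges over $\Theta=(0,1)^m$, where $m=k+|E|$. Let $r_i=(r_{ij})_j$, and let $T_i$ be the diagonal matrix with entries $1-r_{ij}$. The general equation is

$$(1)\qquad f(x)=\operatorname*{Max}_i Q_i(x),\qquad Q_i(x)=p_i[r_i\cdot x+f(T_ix)],\qquad x\in\mathbb R^d_+.$$

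By [1, Theorem 2], it has exactly one solution that is bounded on bounded sets.

A *plan* is an infinite word $w=w_1w_2\cdots$ in the letters $1,\dots,k$. The plans form a compact space in the product topology. For $s\in[0,1]^k$, set

$$(2)\qquad \Phi(w;p,s)=\sum_{n\ge1}p_{w_1}\cdots p_{w_n}\,s_{w_n}\prod_{l<n}(1-s_{w_l}).$$

The *return* of $w$ is the vector $R(w)\in[0,1]^d$ with $R_j(w)=\Phi(w;p,r_{\cdot j})$. Its $j$th coordinate depends only on $p$ and the $j$th column of $r$.

The series for $R_j$ converges uniformly in $w$, and locally uniformly in complex $\theta$, wherever all $|p_i(1-r_{ij})|<1$. Hence $R(w)$ is analytic in $\theta$, and all its derivatives are jointly continuous in $(w,\theta)$.

For a finite word $u$ of length $n$, define $R(u)$ by the corresponding finite sum. It is a polynomial in $\theta$ of degree at most $2n$. The *content* $\nu(u)\in\mathbb N^k$ records the number of occurrences of each letter. Put $S^\nu=\prod_i(p_iT_i)^{\nu_i}$. Since the $T_i$ commute,

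$$(3)\qquad R(uw)=R(u)+S^{\nu(u)}R(w)$$

for finite or infinite $w$. In particular, with $\rho=\max_i p_i$,

$$(4)\qquad 0\le R_j(uw)-R_j(u)\le\rho^n.$$

By (3) and uniqueness,

$$(5)\qquad f(x)=\max_w R(w)\cdot x,\qquad Q_i(x)=\max_{w_1=i}R(w)\cdot x.$$

These functions are convex and homogeneous in $x$, and continuous in $(\theta,x)$. Also $f(x)>0$ for $x\ne0$. We write $W(x)$ for the compact set of plans attaining $f(x)$.

By homogeneity it is enough to consider $\Delta=\{x\ge0:\sum x_j=1\}$. Let $D_i\subset\Delta$ be the set where operation $i$ is optimal, and $O_i$ the set where it is the only optimal operation. A *tie* is a point lying in two of the $D_i$. A *decision region* is a connected component of one of the $O_i$, and $N(\theta)$ is the total number of decision regions.

3\. **A fundamental estimate.** Given $\theta$, $x\ge0$ and $\nu$, let $\operatorname{can}(x,\nu)$ be the lexicographically first word of content $\nu$ that maximizes $R(u)\cdot x$. By (2.3), if $u'u''=\operatorname{can}(x,\nu)$, then

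$$(1)\qquad u'=\operatorname{can}(x,\nu(u')),\qquad u''=\operatorname{can}(S^{\nu(u')}x,\nu(u'')).$$

Otherwise one factor could be replaced by a word of the same content that is better, or equally good and earlier.

Let $L_n$ be the set of all words of length $n$ that arise as $\operatorname{can}(x,\nu)$ for *some* $\theta$, $x$ and $\nu$. Let $\Lambda$ be the compact set of plans whose prefix of length $n$ lies in $L_n$ for every $n$. The set $\Lambda$ does not depend on $\theta$. The same replacement argument shows that, for every $\theta$ and $x$, the lexicographically first member of $W(x)$ belongs to $\Lambda$.

LEMMA 1. *There is a constant $C$, depending only on $k$ and $d$, such that*

$$(2)\qquad |L_n|\le\exp(C\log^2n),\qquad n\ge2.$$

This is a bound on parametric shortest paths, of the kind due to Gusfield [6] for one parameter and extended in [4]. The device of counting sign patterns round by round in a parallel computation is taken from Mulmuley [10].

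**Proof.** We use Warren's theorem [13], in the form allowing zeros [11]: $s$ real polynomials of degree at most $h$ in $D$ variables realize at most $(C_Dsh)^D$ sign vectors in $\{-,0,+\}^s$.

Fix $n$. For $l\ge0$, associate with $(\theta,x)$ the table $\mathcal T_l$ of all words

$$\operatorname{can}(S^\mu x,\nu),\qquad |\mu|+|\nu|\le n,\quad |\nu|\le2^l.$$

There is only one possible table $\mathcal T_0$.

Suppose the value of $\mathcal T_l$ is given, and let $2^l<|\nu|\le2^{l+1}$. By (1), the entry $(\mu,\nu)$ of $\mathcal T_{l+1}$ is the first of the best words among

$$\operatorname{can}(S^\mu x,\nu')\operatorname{can}(S^{\mu+\nu'}x,\nu-\nu'),\qquad \nu'\le\nu,\quad|\nu'|=2^l.$$

There are at most $(n+1)^k$ of these candidates, and they can be read from $\mathcal T_l$. Thus $\mathcal T_{l+1}$ is determined by the signs of at most $(n+1)^{4k}$ polynomials $(R(u)-R(u'))\cdot S^\mu x$. These have degree at most $2n+1$ in the $m+d$ variables $(\theta,x)$.

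Each value of $\mathcal T_l$ therefore has at most $n^{C'}$ extensions to $\mathcal T_{l+1}$. After $\lceil\log_2n\rceil$ steps the table contains $\operatorname{can}(x,\nu)$ for each of the at most $(n+1)^k$ contents with $|\nu|=n$. This gives (2).

4\. **The exceptional parameters.** We next convert Lemma 1 into a bound on sets of parameters. The use of compactness to bound the order of vanishing of an analytic family follows Hochman's treatment of self-similar sets [7].

Divide the coordinates of $\theta$ into blocks $(y,z_1,\dots,z_c)$, where $y$ may be absent. Let $\Omega$ be a compact metric space, and let $F_1,\dots,F_c$ be real functions on $\Omega\times\Theta$ with the following properties.

(a) $F_l$ depends only on $(\omega,y,z_l)$. It is analytic in $\theta$, and it and all its $\theta$-derivatives are continuous on $\Omega\times\Theta$.

(b) For no $\omega$, $y$ and $l$ does $F_l$ vanish identically in $z_l$.

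(c) For each compact $K\subset\Theta$ there are $C$ and $\rho<1$ with this property. For every $n\ge2$ there is a list of at most $\exp(C\log^2n)$ tuples of polynomials $(P_l(y,z_l))_{l\le c}$, of degree at most $Cn$, such that each $\omega$ has a tuple in the list with $|F_l-P_l|\le C\rho^n$ on $K$ for all $l$.

LEMMA 2. *Assume* (a)–(c), *and put $\chi(\theta)=\min_\omega\max_l|F_l(\omega,\theta)|$. For each compact $K\subset\Theta$ there are $h$ and $C$ such that, for small $\delta$, the $\delta$-neighborhood of $\{\theta\in K:\chi(\theta)\le\delta^{h+1}\}$ has volume at most*

$$(1)\qquad \delta^c\exp\big(C(\log\log(1/\delta))^2\big).$$

*In particular, the zero set of $\chi$ has Hausdorff dimension at most $m-c$.*

**Proof.** By (b) and analyticity, at each point of $\Omega\times K$ some $z_l$-derivative of $F_l$, possibly of order zero, is nonzero. By compactness there are $h$ and $c_0>0$ such that, at every such point and for every $l$, one of these derivatives of order at most $h$ has modulus at least $c_0$.

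Put $\varepsilon=\delta^{h+1}$. Taylor's formula and the equivalence of norms on polynomials of degree at most $h$ give

$$(2)\qquad \max_{|z|\le\delta}|F_l(\omega,y,z_l+z)|\ge c_1\delta^h-C\delta^{h+1}\ge5\varepsilon$$

for small $\delta$, uniformly on $\Omega\times K$.

Apply (c) on a compact neighborhood of $K$, taking $n=O(\log(1/\delta))$ so large that the error is at most $\varepsilon$. For each tuple in the list, Sard's theorem supplies numbers $a_l\in(2\varepsilon,4\varepsilon)$ such that the algebraic set

$$V=\{P_l^2=a_l^2,\ l=1,\dots,c\}$$

is empty or is a smooth manifold of codimension $c$.

Let $\theta\in K$ and $\chi(\theta)\le\varepsilon$. Choose a minimizing $\omega$ and its tuple. Then $|P_l(\theta)|\le2\varepsilon$, while by (2) a change of at most $\delta$ in $z_l$ makes $|P_l|\ge4\varepsilon$. Some intermediate change makes $|P_l|=a_l$. Changes in different blocks do not interfere, so $\theta$ is within $c\delta$ of $V$.

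Wongkew's theorem [14] implies the following. If $V\subset\mathbb R^m$ is algebraic, of codimension $c$, and defined in degree at most $D$, then the $\delta$-neighborhood of its intersection with a fixed ball has volume at most $CD^m\delta^c$ for $\delta\le1$. Here $C$ depends only on $m$ and the ball. Applying this with radius $(c+1)\delta$ and summing over the list proves (1).

It follows that the zeros of $\chi$ in $K$ have upper box dimension at most $m-c$. Countably many sets $K$ cover $\Theta$, which proves the last assertion.

5\. **Equations with any number of mines.** We can now establish the general finiteness theorem.

THEOREM 1. *For any $k$, $d$ and $E$ as in §2, there is a relatively closed set $Z\subset\Theta$, of Hausdorff dimension at most $m-1$, such that the following hold for $\theta\notin Z$.*

(a) *Each $O_i$ has finitely many components, and $D_i$ is its closure.*

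(b) *Near any point of $D_i\setminus O_i$, the set $O_i$ is the part of $\Delta$ lying strictly on one side of a Lipschitz graph, and $D_i\setminus O_i$ is that graph.*

**Proof.** Call $\theta$ *regular* if, for each $x\in\Delta$ and each $i$ optimal at $x$, there is a vector $e$ with $e_j=0$ wherever $x_j=0$, such that

$$(1)\qquad (R(w)-R(w'))\cdot e>0\quad\text{whenever } w,w'\in W(x),\ w_1=i\ne w'_1.$$

Adding a multiple of $x$ to $e$ does not affect (1), so we may also require $\sum e_j=0$. Let $Z$ be the set of parameters that are not regular.

*Regularity implies* (a) *and* (b). Let $\theta_0$ be regular, and fix $i$ and $x_0$. If $x_0\in O_i$ or $x_0\notin D_i$, the same remains true for all nearby $(\theta,x)$.

Suppose instead that $x_0\in D_i\setminus O_i$, and take $e$ as in (1). We claim that there is $\eta>0$ such that, for $\theta$ near $\theta_0$ and $x,x'$ near $x_0$,

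$$(2)\qquad (R(w)-R(w'))\cdot e\ge\eta$$

whenever $w$ is best at $x$ among plans beginning with $i$, and $w'$ is best at $x'$ among the remaining plans. If not, a passage to the limit would give two members of $W(x_0)$ violating (1).

Put $G=Q_i-\max_{l\ne i}Q_l$. Taking $x'=x+te$ in (2), we obtain

$$(3)\qquad G(x+te)-G(x)\ge\eta t,\qquad t>0,$$

as long as both points are near $x_0$.

Since $\sum e_j=0$ and $e$ vanishes wherever $x_0$ does, $x_0$ has small neighborhoods in $\Delta$ of the form $\{z+te:z\in U,\ |t|<h\}$, with $U$ convex and contained in $x_0+e^\perp$. Fix a small $h$ and then shrink $U$. By (3), for each $z\in U$ the function $G(z+te)$ has exactly one zero $t=\gamma(z)$ in $(-h,h)$, and has the sign of $t-\gamma(z)$. Since $G$ is Lipschitz, (3) also shows that $\gamma$ is Lipschitz.

This proves (b). It also shows that $O_i$ meets the neighborhood in a connected set and has $x_0$ in its closure. A finite covering of $\Delta$ now gives (a).

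By (2), the same $e$ satisfies the definition of regularity at all $(\theta,x)$ near $(\theta_0,x_0)$. Another finite covering therefore shows that $Z$ is closed.

*The set $Z$ is small.* Let $\Lambda^+$ consist of the plans $uw$ with $u$ a finite word and $w\in\Lambda$. Consider all determinants

$$(4)\qquad \det\big[R_{j_b}(w^{a})-R_{j_b}(\bar w^{a})\big]_{a,b=1}^h,$$

where $j_1,\dots,j_h$ are distinct mines and all the plans lie in $\Lambda^+$. Let $Z'$ be the set of $\theta$ at which one of these determinants vanishes without vanishing identically on $\Theta$.

Once the mines and the finite prefixes are fixed, the tuples of plans form a compact space. Those for which (4) is not identically zero form an open subset, and hence a countable union of compact sets. On each of these, Lemma 2 applies with $c=1$ and $z_1=\theta$. Its hypothesis (c) follows from (2.4) and Lemma 1. Therefore $Z'$ has dimension at most $m-1$.

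It remains to prove that every $\theta\notin Z'$ is regular. Let $i$ be optimal at $x$, and put $J=\{j:x_j>0\}$. Operation $i$ works some mine $j\in J$, since otherwise $Q_i(x)=p_if(x)<f(x)$. Fix such a $j$.

The set $Y=W(x)\cap\Lambda^+$ is dense in $W(x)$, because any prefix of an optimal plan has an optimal continuation in $\Lambda$. On $Y\times Y$ define the functions

$$v_l(w,w')=R_l(w)-R_l(w'),\qquad l\in J.$$

All plans in $Y$ have the same value at $x$, so $\sum_{l\in J}x_lv_l=0$. Hence $v_j$ lies in the span of the $v_l$ with $l\in J\setminus\{j\}$. Choose from the latter functions a basis $v_{j_1},\dots,v_{j_{h-1}}$ of this span, possibly empty. Choose also $h-1$ pairs in $Y\times Y$ on which the matrix of their values is invertible.

Adjoin the column $j_h=j$, and a last row corresponding to an arbitrary pair $(w,w')\in Y\times Y$. The resulting determinant (4) vanishes at $\theta$. Since $\theta\notin Z'$, it vanishes identically.

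Only its last column involves $r_{\cdot j}$. Keep the other parameters fixed, and let $r_{\cdot j}$ tend to the $i$th unit vector, as is permitted because $(i,j)\in E$. By (2.2), $R_j(w)$ tends to

$$M(w)=p_{w_1}\cdots p_{w_n},$$

where $n$ is the first position at which $w$ contains $i$, with $M(w)=0$ if there is none. This is the return from an imaginary mine that is emptied by operation $i$ and untouched by the others.

Expansion along the last row now yields

$$(5)\qquad M(w)-M(w')=(R(w)-R(w'))\cdot e,$$

where $e$ is supported on $\{j_1,\dots,j_{h-1}\}$ and does not depend on $(w,w')$. By continuity, (5) holds on all of $W(x)\times W(x)$.

If $w_1=i\ne w'_1$, then $M(w)=p_i$ and $M(w')\le\rho p_i$. Thus (5) gives (1), and the proof is complete.

6\. **Equations with two mines.** For two mines we can gain a further dimension, and estimate the number of regions.

THEOREM 2. *Let $d=2$, and suppose that for each mine at most one operation fails to work it, as is the case in* (1.1). *Outside a relatively closed subset of $\Theta$ of Hausdorff dimension at most $m-2$, there are only finitely many ties, and $N(\theta)<\infty$.*

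*Moreover, for each compact $K\subset\Theta$ there is $c>0$ such that, for all large $n$,*

$$(1)\qquad \operatorname{vol}\{\theta\in K:N(\theta)>n\}\le\exp\big(-\exp(c\sqrt{\log n})\big).$$

**Proof.** For $i\ne l$ and $w,w'\in\Lambda$, put

$$F_j=R_j(iw)-R_j(lw'),\qquad j=1,2.$$

We apply Lemma 2 with $y=p$ and $z_j=r_{\cdot j}$. Its hypotheses (a) and (c) follow from §§2 and 3.

To check (b), note that one of $i,l$, say $i$, works mine $j$. As $r_{\cdot j}$ tends to the $i$th unit vector, $F_j$ tends to a number at least $p_i-p_lp_i>0$. The zero set of the continuous function $\chi$ therefore has dimension at most $m-2$.

We claim that

$$(2)\qquad \text{if } \chi(\theta)>4\rho^s,\ \text{there are at most } k^2|L_s|^2 \text{ ties.}$$

Write $x=(1-t,t)$. At a tie between $i$ and $l$, choose $w,w'\in\Lambda$ such that $iw$ and $lw'$ are optimal. Label the tie by $i$, $l$ and the prefixes of $w,w'$ of length $s$. It suffices to show that distinct ties have distinct labels.

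At a tie, $(1-t)F_1+tF_2=0$. Hence $F_1F_2\le0$, and $|F_2-F_1|\ge\chi(\theta)$.

Suppose that a second tie $t'$ has the same label. By convexity, the difference quotient of $Q_i$ between $t$ and $t'$ lies between the slopes of the supporting lines given by the plans chosen at these points. By (2.4), it is within $2\rho^s$ of $R_2(iw)-R_1(iw)$. The corresponding statement holds for $Q_l$. The two difference quotients are equal, so $|F_2-F_1|\le4\rho^s$. This contradiction proves (2).

Since $N$ exceeds the number of ties by at most one, the first assertion follows.

For the second, take $s=\lfloor\exp(c_1\sqrt{\log n})\rfloor$. By Lemma 1, if $c_1$ is small and $n$ is large, then $k^2|L_s|^2+1\le n$. Thus $N(\theta)>n$ forces $\chi(\theta)\le4\rho^s$. On $K$ the number $\rho$ is bounded away from $1$, so Lemma 2 bounds the volume in question by $\exp(-c_2s)$. This proves (1).

In particular, every power of $N$ is locally integrable under the hypotheses of Theorem 2.

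7\. **The two-choice equation.** Our examples are built from the fine structure of the solution $\varphi$ of (1.1) with $C$ omitted. Write

$$p=p_1,\qquad q=p_2,\qquad a=1-r_1,\qquad b=1-r_2.$$

We describe a state by the ratio $t=y/x$, and write $\varphi(t)$ for $\varphi(1,t)$. We also use $A,B,C$ for the operators appearing on the right of (1.1). Set

$$\kappa=q(1-p)(1-b),\qquad t_0=p(1-q)(1-a)/\kappa.$$

The classical rule [2, Chapter II; 3] states that $\varphi=A\varphi$ for $t\le t_0$ and $\varphi=B\varphi$ for $t\ge t_0$.

Direct calculation gives $AB\varphi-BA\varphi=\kappa(t_0-t)$. By the rule, $B\varphi=BA\varphi$ for $t\le t_0/b$, and $A\varphi=AB\varphi$ for $t\ge at_0$. Consequently

$$(1)\qquad \varphi-B\varphi\ge\kappa(t_0-t)\quad(t\le t_0),\qquad \varphi-A\varphi\ge\kappa(t-t_0)\quad(t\ge t_0).$$

A *corner* of a convex function is a point at which its one-sided derivatives differ. There are at most countably many.

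LEMMA 3. *For almost every $v>0$,*

$$(2)\qquad \varphi'_\pm(t)-\varphi'(v)=o(|t-v|)\quad\text{as } t\to v.$$

*If $\log a/\log b$ is irrational, the corners of $\varphi$ are dense in $(0,\infty)$.*

**Proof.** By (2.5), all one-sided derivatives of $\varphi$ lie in the compact set $R_2(\Lambda)$. This set is covered by $|L_n|$ intervals of length $\rho^n$, and so is null. A monotone function with null range has derivative zero almost everywhere. This proves (2).

Near $t_0$ we have $\varphi=A\varphi+\kappa\max(t-t_0,0)$, and $A\varphi$ is convex. Thus $t_0$ is a corner.

Let $T(t)=t/a$ for $t<t_0$ and $T(t)=bt$ for $t>t_0$. By the rule, a point $t\ne t_0$ is a corner exactly when $T(t)$ is. If an open interval contained no corner, all its successive images would be intervals of the same logarithmic length that avoid $t_0$.

But every infinite orbit enters $[bt_0,t_0/a]$. There, in logarithmic coordinates, $T$ is the rotation by $\log(1/a)$ of a circle of length $\log(1/(ab))$. The rotation is irrational, so the orbit of the logarithmic midpoint of our interval comes arbitrarily close to $t_0$. This is a contradiction.

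8\. **The three-choice equation. Infinitely many regions.** We shall take $C$ close to $A$, and arrange that their values are tangent at a point toward which the corners of both accumulate.

THEOREM 3. *Let $p_1,p_2,r_1,r_2\in(0,1)$, with $\log(1-r_1)/\log(1-r_2)$ irrational. There is a nonempty open interval such that, for all but countably many $\sigma$ in it, one can choose $p_3,r_3,r_4\in(0,1)$ with*

$$(1)\qquad (1-r_1)(1-r_4)/(1-r_3)=\sigma$$

*and with the following property. Along a strictly decreasing sequence of ratios $y/x$, the unique optimal operation in* (1.1) *is alternately $A$ and $C$.*

No convention for breaking ties can therefore produce an optimal policy with finitely many sectors.

**Proof.** We keep the notation of §7, and put

$$H(t)=A\varphi(t)=p(1-a)+pa\,\varphi(t/a).$$

Then $H=\varphi$ on $[0,t_0]$, and $0\le H'_\pm\le1$. By Lemma 3, $H$ has dense corners, and so is strictly convex.

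Describe $C$ by coordinates $(\delta,\beta,\sigma)$, where

$$(2)\qquad p_3=\delta+\beta p\sigma,\qquad p_3(1-r_3)=\beta pa,\qquad p_3(1-r_4)=\beta p\sigma.$$

The point $(0,1,1)$ represents $A$. Every nearby point with $\delta>0$ gives parameters in $(0,1)$ satisfying (1). With $\eta=1-\sigma$, substitution gives

$$(3)\qquad g(t):=C\varphi(t)-A\varphi(t)=\delta(1+t)+\beta[H(\sigma t)-p\eta]-H(t).$$

*Step 1. The location of the tangency.* Define

$$I(t)=\frac{p+tH'_-(t)}{H(t)},\qquad \lambda=\frac{1-pa}{1-a}>1.$$

The function $I$ is left continuous and lower semicontinuous. For $t\le t_0$ we have

$$(4)\qquad H(at)=p(1-a)+paH(t).$$

Strict convexity gives $(1-a)tH'_-(t)>H(t)-H(at)$. With (4), this says that $I>\lambda$ on $(0,t_0]$. By lower semicontinuity, $I>\lambda$ on $(0,t_1]$ for some $t_1>t_0$.

Equation (4) also gives $H(0)=p/\lambda$ and $H'_-(at)=pH'_-(t)$. Hence $H'_\pm(t)\to0$ and $I(t)\to\lambda$ as $t\to0$.

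The minimum $I_s$ of $I$ on $[s,t_1]$ thus exceeds $\lambda$, and tends to $\lambda$ as $s\to0$. There are therefore arbitrarily small $s$ with $I_{s\sqrt a}<I_s$. For such an $s$, left continuity shows that $I<I_s$ on some subinterval of $(as,s)$.

Taking $s$ small, we can choose a point $v_0$ satisfying (7.2), and then a number $s'$, such that

$$(5)\qquad v_0<s<s'<\min(v_0/a,\ bt_0),\qquad I(v_0)<I_s,\qquad H(v_0)>(1+v_0)H'(v_0).$$

Choose $\delta_*>0$ so small that

$$(6)\qquad \delta_*(1+t_1)<H(0)\,(I_s-I(v_0)),\qquad \beta_*:=I(v_0)-\frac{\delta_*(1+v_0)}{H(v_0)}>1.$$

Finally, put $\mu_*=\delta_*+(\beta_*-1)H'(v_0)>0$.

*Step 2. The equations of tangency.* Call a pair $(v,\eta)$, with $0<\eta<1$, *smooth* if neither $v$ nor $\sigma v$ is a corner of $H$. For such a pair set

$$\mu=[H'(v)-H'(\sigma v)]/\eta.$$

Write $\delta=\eta\hat\delta$ and $\beta=1+\eta\hat\beta$. The conditions $g(v)=g'(v)=0$ become the linear system

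$$(7)\qquad\begin{aligned}\hat\delta(1+v)+\hat\beta[H(\sigma v)-p\eta]&=p+[H(v)-H(\sigma v)]/\eta,\\ \hat\delta+\hat\beta\sigma H'(\sigma v)&=\mu+H'(\sigma v).\end{aligned}$$

Consider smooth pairs satisfying

$$(8)\qquad |v-v_0|<\varepsilon,\qquad \eta<\varepsilon,\qquad |\mu-\mu_*|<\varepsilon.$$

Their existence will be proved in Step 4. As $\varepsilon\to0$, the system (7) tends uniformly to

$$\hat\delta(1+v_0)+\hat\beta H(v_0)=I(v_0)H(v_0),\qquad \hat\delta+\hat\beta H'(v_0)=\mu_*+H'(v_0).$$

By (5) this system is nonsingular, and its solution is $(\delta_*,\beta_*)$. For small $\varepsilon$, then, the determinant of (7) is bounded away from zero, and its solution tends to $(\delta_*,\beta_*)$ as $\varepsilon\to0$.

In particular $\delta>0$ and $\beta>1/2$, so that (2) defines an admissible operation $C$. Moreover,

$$(9)\qquad |g(t)|\le K\eta(1+t),\qquad t\ge0,$$

with $K$ independent of the pair.

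*Step 3. The sign of $g$ determines the policy near $v_0$.* We first show that, for small $\varepsilon$,

$$(10)\qquad C\varphi\le\varphi\quad\text{for } t\ge s'.$$

If $s'\le t\le t_1$, then $z=\sigma t$ lies in $[s,t_1]$, and $H(t)\ge H(z)+\eta zH'_-(z)$. Hence

$$\begin{aligned}g(t)/\eta&\le\hat\delta(1+t)+(1-\beta)p+H(z)[\hat\beta-I(z)]\\ &\le\delta_*(1+t_1)-H(0)(I_s-I(v_0))+o(1).\end{aligned}$$

This is negative by (6). For $t\ge t_1$, the inequality (10) follows from (9) and the second part of (7.1).

Let $f\ge\varphi$ be the solution with all three choices. If operation $P\in\{A,B,C\}$, with probability $p_i$ and matrix $T_i$, is optimal for $f$ at a state $\mathbf x$, then

$$(11)\qquad (f-\varphi)(\mathbf x)=(P\varphi-\varphi)(\mathbf x)+p_i(f-\varphi)(T_i\mathbf x).$$

Each $T_i$ decreases $x+y$. Taking suprema in (11) and using (9), we obtain

$$0\le f-\varphi\le K\eta(x+y)/(1-\rho).$$

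Here $\rho$ stays away from $1$, since $p_3\to p$. As $s'/b<t_0$, the first part of (7.1) now shows that, for small $\varepsilon$, operation $B$ is not optimal for $f$ when $t\le s'/b$.

Operations $A$ and $C$ multiply $t$ by $1/a$ and $\sigma/a$, both greater than $1$. Thus no optimal operation leaves the sector $t\ge s'$. By (10) and (11), the supremum of $(f-\varphi)/(x+y)$ over that sector is at most $\rho$ times itself. Hence $f=\varphi$ there.

By (5), for small $\varepsilon$ both $A$ and $C$ carry the interval $|t-v_0|<\varepsilon$ into that sector. On this interval, therefore, $Cf-Af=g$, and $B$ is not optimal. So $A$ is the unique optimal operation where $g<0$, and $C$ is the unique optimal operation where $g>0$. We now fix an $\varepsilon$ for which all these conclusions hold.

*Step 4. Pairs satisfying* (8) *exist.* By (7.2), we may choose $0<h<\min(\varepsilon,\varepsilon v_0)$ such that

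$$H'_+(v_0+h)-H'_-(v_0-h)<\mu_*h/(v_0+h).$$

Take a corner $z\in(v_0,v_0+h)$, and a point $v\in(z,v_0+h)$ that is not a corner. The function

$$J(\eta)=H'(v)-H'_-((1-\eta)v)$$

is nondecreasing. At $\eta_2=h/v$ we have $J(\eta_2)<\mu_*\eta_2$. At $\eta_1=1-z/v<\eta_2$, its value is at least the jump of $H'$ at $z$. If $v$ is close enough to $z$, it follows that $J(\eta_1)>\mu_*\eta_1$.

Let $\bar\eta$ be the supremum of those $\eta\in[\eta_1,\eta_2]$ for which $J(\eta)\ge\mu_*\eta$. Monotonicity gives $J(\bar\eta)\ge\mu_*\bar\eta$. Therefore $\bar\eta<\eta_2$, and

$$\mu_*\bar\eta\le J(\eta)<\mu_*\eta,\qquad \bar\eta<\eta\le\eta_2.$$

Choose $\eta$ slightly larger than $\bar\eta$, with $(1-\eta)v$ not a corner. The pair $(v,\eta)$ is smooth and satisfies (8).

The functions $H'_\pm$ are continuous at every point that is not a corner. Hence (8) holds for all smooth pairs in some open rectangle $U\times V$ about this one.

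*Step 5. Infinitely many changes of sign.* Fix $\eta\in V$ such that $\sigma=1-\eta$ is not a ratio of two corners. This excludes only countably many values.

Let $U_0$ be the set of $v\in U$ for which $(v,\eta)$ is smooth. Its complement in $U$ is countable, so $U_0$ is a Baire space. For $v\in U_0$, let $g_v$ be the function (3) determined by (7). Its coefficients are continuous on $U_0$. The sets

$$X_n^\pm=\{v\in U_0:\ \pm g_v\ge0\text{ on }[v,v+1/n]\}$$

are therefore closed in $U_0$. We show that they have empty interior.

Suppose that $X_n^+$ contains $U_0\cap U'$ for an open interval $U'\subset U$. Choose a corner $z\in U'$, and let $v$ increase to $z$ through $U_0$. The solutions of (7) converge to the solution of the same system at $z$, formed with left derivatives. The limiting function $g$ satisfies

$$g(z)=g'_-(z)=0,\qquad g\ge0\text{ on }[z,z+1/n].$$

Since $\sigma z$ is not a corner, (3) gives

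$$g'_+(z)=-[H'_+(z)-H'_-(z)]<0,$$

a contradiction.

For $X_n^-$, choose instead $z\in U'$ such that $\sigma z$ is a corner. Then $z$ is not a corner. The same passage to the limit gives a function with $g(z)=0$ and $g\le0$ just to the right of $z$, but

$$g'_+(z)=\beta\sigma[H'_+(\sigma z)-H'_-(\sigma z)]>0.$$

This is again a contradiction.

By Baire's theorem, some $v\in U_0$ lies in none of the sets $X_n^\pm$. The function $g_v$ takes both signs in every interval $(v,v+1/n]$. Step 3 completes the proof.

Combining the construction with the earlier theorems, we obtain the answer to Bellman's two questions.

THEOREM 4. *For equation* (1.1), *the set of parameters with infinitely many decision regions has Hausdorff dimension exactly five, as does its closure in $(0,1)^7$. For every $n$ there are rational parameters with $n\le N(\theta)<\infty$.*

**Proof.** Theorem 2 gives the upper bound on both dimensions.

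Suppose the set had five-dimensional Hausdorff measure zero. Its image under the smooth map $\theta\mapsto(p_1,p_2,r_1,r_2,\sigma)$ would then be null in $\mathbb R^5$. By Fubini's theorem, almost every section of the image in the variable $\sigma$ would be null. This contradicts Theorem 3.

Finally, take parameters supplied by Theorem 3, and $n$ successive ratios at which the unique optimal operation alternates. By continuity the alternation persists on an open set of parameters. Removing the closed null set of Theorem 1 leaves a nonempty open set, and any rational point of it has $n\le N(\theta)<\infty$.

9\. **A search process governed by the same equation.** Suppose that an object is hidden in one of $d$ boxes, with prior distribution $x$. A look of type $i$ finds it with probability $r_{ij}$ if it is in box $j$, and takes a time corresponding to the discount factor $p_i$. Discovery earns a unit reward.

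The greatest expected discounted reward satisfies (2.1). Theorem 1 thus shows that, for almost all detection probabilities and durations, the optimal search is described by finitely many regions of the posterior simplex, however the fields of view overlap.

Our argument uses the fact that each operation has only one outcome after which the process continues, so that a plan is a path and can be split as in (3.1). It does not cover operations with random yields. We have also not determined the exact dimension of the exceptional set for three or more mines, nor whether (1.1) can have infinitely many regions when all seven parameters are rational.
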